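# LAYERED N-BIT PARITY NEURAL NETWORKS WITH FEWER THAN N THRESHOLD NEURONS

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct neural networks for the $N$-bit parity function that have at most two hidden layers, connections between consecutive layers only, and fewer than $\frac{66}{67}N+10$ threshold neurons in total. We also prove lower bounds for one hidden layer, assuming that the hidden neurons give equal weights to a common set of $N-r$ inputs and that $N\ge 4000(r+1)^{10}$. Under this assumption a Gamba perceptron needs $2\lfloor N/2\rfloor$ hidden neurons, and a perceptron with direct input–output connections needs exactly $\lfloor N/2\rfloor$.

**Key words:** neural networks, parity problem, Gamba perceptrons, slicing the Boolean cube

**AMS Mathematics Subject Classification:** 68Q06, 05D05, 68T07

## 1 Introduction

This article continues the study of minimum threshold networks for parity in Arslanov's paper [1]. For $x\in B^N=\{0,1\}^N$ put $|x|=x_1+\dots+x_N$. The $N$-bit parity function is $|x|\bmod 2$. A threshold neuron applies the function

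$$\theta(u)=\begin{cases}1,&u\ge 0,\\0,&u<0\end{cases}$$

to a real affine function of its inputs. The size of a network is the number of its neurons, including the output neuron.

A Gamba perceptron [6] with $m$ hidden neurons is given by the formulas

$$s_i=\theta\Big(\sum_{j=1}^N w_{i,j}x_j-T_i\Big),\quad i=1,\dots,m,\qquad s_0=\theta\Big(\sum_{i=1}^m v_is_i-T_0\Big).\tag{1}$$

Let $m(N)$ be the least $m$ for which (1) can compute parity. The identity

$$u\bmod 2=\sum_{j=1}^{J}(-1)^{j-1}\theta(u-j),\qquad u\in\{0,1,\dots,J\},\tag{2}$$

gives the classical bound $m(N)\le N$. Equality holds for $N\le4$ [3]. In a generalized perceptron the output neuron also reads the input:

$$s_0=\theta\Big(\sum_{j=1}^N w_{0,j}x_j+\sum_{i=1}^m v_is_i-T_0\Big).\tag{3}$$

Here $\lfloor N/2\rfloor$ hidden neurons suffice [4]. If all neurons may read the input, then $O(\sqrt N)$ neurons suffice in depth three [8], and the exact minimum without a depth restriction is $\lceil\log_2(N+1)\rceil$ [1].

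Let $m_1(N)$ be the least number of hyperplanes that avoid the vertices of $B^N$ and dissect all its edges. In [1] it is shown that $m(N)\ge m_1(N)$, and three questions are asked. Is $m(N)$ always $N$? Can $m(N)$ exceed $m_1(N)$? Is $\lfloor N/2\rfloor$ minimum for (3)?

All the savings just mentioned use connections that skip a layer. We consider *layered* networks, which have no such connections. Their formulas are

$$s^{(0)}=x,\qquad s^{(l)}=\theta\big(W_ls^{(l-1)}-T_l\big),\quad l=1,2,\dots,\tag{4}$$

where $\theta$ acts coordinatewise and the last layer is a single neuron. A Gamba perceptron is a layered network with one hidden layer. Denote by $L(N)$ the minimum size of a layered network for parity. The first layer must distinguish the two ends of every edge, so

$$m_1(N)\le L(N)\le m(N)+1\le N+1.\tag{5}$$

To our knowledge, no upper bound better than $N+1$ was known, for any number of layers.

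Much more is known about $m_1(N)$. Wang and Zhang [10] proved $m_1(N)=\Omega(N/\log N)$; see also Xie [12]. Paterson dissected $B^6$ by five hyperplanes (see [7]). Soiffer et al. [9] dissected $B^{10}$ by eight, which gives $m_1(N)\le 4N/5+O(1)$.

A small dissection does not by itself give a small network. Its cells must determine the parity, and the later layers must recover the parity with fewer neurons than were saved. The obvious way of recovering it fails. If parity is the sum modulo 2 of some threshold functions, then the product of their affine forms (shifted to avoid the vertices) represents parity by its sign. By the Minsky–Papert theorem [6] such a polynomial has degree at least $N$.

In Section 2 we prove that nevertheless

$$L(N)<\tfrac{66}{67}N+10,$$

and that two hidden layers are enough for this. In Section 3 we turn to one hidden layer. For neurons that give equal weights to all inputs outside a common set of size $r$, where $N\ge4000(r+1)^{10}$, we answer the three questions of [1], the first of them to within one neuron when $N$ is odd. Without this assumption the questions remain open.

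## 2 Layered neural networks for the parity problem

Most of the inputs enter the network only through their sum $t$. The remaining inputs form a vector $y$. Each neuron of the first layer compares $t$ with an affine function of $y$, which we call its *position*. A change of $y$ only permutes the positions. Thus the number of firing neurons determines $t$, while the choice of firing neurons carries information about $y$.

A large block of equal weights also occurs in the dissection of [9]. Permuting hyperplanes by the binary digits of $y$ is the idea behind the vertex covers of Ivanisvili, Klein and Vershynin [5]. We interleave two families of this kind so that, for every $t$, one of them gives the parity of each group of inputs in $y$, up to a common sign, as a linear function of its outputs. The second layer selects that family.

Fix an integer $d\ge2$ and an even integer $q\ge2$. Put

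$$H=2q+1,\qquad n=(2^d+1)H,\qquad k=n-2q,\qquad N_0=k+dq.\tag{6}$$

Divide $N_0$ inputs into a block of $k$ bits with sum $t$ and $q$ groups $y^0,\dots,y^{q-1}\in B^d$, and write $y=(y^0,\dots,y^{q-1})$. A neuron with position $p(y)$ computes

$$s=\theta\big(t+q-1-p(y)\big).\tag{7}$$

All positions will be integers, so the neuron fires exactly when $p(y)<t+q$.

For each $b\in\{0,\dots,q-1\}$, $c\in\{0,1\}$ and $\sigma\in B^d$ we take a *moving* neuron $s_{b,c,\sigma}$ with position

$$p_{b,c,\sigma}(y)=b+H\Big(c+\sum_{i=2}^d2^{i-1}z_i\Big)+(3q+2)z_1,\qquad z=\sigma\oplus y^b.\tag{8}$$

Each $z_i$ is either $y^b_i$ or $1-y^b_i$. Hence (8) is affine in $y$, and (7) is a threshold neuron. We call $c$ the family of the neuron.

For example, let $d=q=2$, so that $n=25$. For every $y$, family 0 occupies the positions $0,1,8,9,10,11,18,19$, and family 1 occupies $5,6,13,14,15,16,23,24$. The general case is as follows.

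**Lemma 1.** *For every $y$ the positions (8) are distinct. They form a subset of $\{0,\dots,n-1\}$ that does not depend on $y$ and contains no number congruent to $q$ modulo $H$. The parity of the position of each moving neuron does not depend on $y$.*

**Proof.** As $\sigma$ runs through $B^d$, so does $z$. The number $h=c+\sum_{i\ge2}2^{i-1}z_i$ takes each value in $\{0,\dots,2^d-1\}$ for exactly one choice of $c,z_2,\dots,z_d$. Since $3q+2=H+q+1$, the two values of $z_1$ give the pair of positions

$$hH+b,\qquad (h+1)H+q+1+b.\tag{9}$$

Their residues modulo $H$ lie in $\{0,\dots,q-1\}$ and $\{q+1,\dots,2q\}$ respectively. So a position determines $z_1$, $b$ and $h$. The largest position is $2^dH+2q=n-1$. Finally, all coefficients of the $z_i$ in (8) are even. The lemma is proved.

For each unused position in $\{0,\dots,n-1\}$ we add a *fixed* neuron (7) with that constant position. The first layer now has $n$ neurons. Put

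$$u=t+q,\qquad q\le u\le 2^dH+q+1.$$

The firing neurons are exactly those in positions $0,\dots,u-1$.

By Lemma 1 the position $hH+q$ belongs to a fixed neuron for $1\le h\le 2^d-1$. Denote this neuron by $f_h$. Define the following linear functions of the outputs of the first layer:

$$\pi=\sum_s(-1)^{p(s)}s,\qquad \gamma=\sum_{h=1}^{2^d-1}(-1)^{h-1}f_h,\qquad F_{b,c}=\sum_{\sigma\in B^d}(-1)^{|\sigma|}s_{b,c,\sigma}.\tag{10}$$

The first sum is over all $n$ neurons, and $p(s)$ is the position of $s$. Its coefficients are constants by Lemma 1.

**Lemma 2.** *On every input, $\pi=t\bmod2$, $\gamma\in\{0,1\}$ and $F_{b,c}\in\{-1,0,1\}$. Moreover, there is a sign $\tau=\pm1$, depending only on $t$, such that*

$$F_{b,\gamma}=\tau\,(-1)^{|y^b|}\qquad\text{for all }b.\tag{11}$$

**Proof.** We have $\pi=\sum_{p<u}(-1)^p=u\bmod 2$. This equals $t\bmod2$ because $q$ is even.

Fix $b$ and $c$. Since $|\sigma|\equiv|z|+|y^b|\pmod 2$,

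$$F_{b,c}=(-1)^{|y^b|}\sum(-1)^{|z|},\tag{12}$$

where the sum is over those $z$ whose position is less than $u$. These positions belong to the pairs (9) with $h\equiv c\pmod2$. Each such pair ends before the next begins, because $3q+2<2H$. The two members of a pair have opposite signs in (12). Hence all terms cancel except possibly one, and $F_{b,c}\in\{-1,0,1\}$.

Now let $h$ be the number of firing neurons among $f_1,\dots,f_{2^d-1}$. Then $\gamma=h\bmod2$ and

$$hH+q\le u\le(h+1)H+q+1.\tag{13}$$

The left inequality holds because $f_h$ fires, or because $u\ge q$ if $h=0$. The right one holds because $f_{h+1}$ does not fire, or by the upper bound on $u$ if $h=2^d-1$.

By (13), for every $b$ the first position of the pair (9) with this $h$ is less than $u$, and the second is not. So for $c=\gamma$ exactly one term of (12) survives. Its vector $z$ has $z_1=0$, and its other coordinates are determined by $h$. This vector is the same for all $b$, which gives (11). The lemma is proved.

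**Theorem 3.** *Let $d\ge2$, let $q\ge2$ be even, and let*

$$N\ge N_0=(2^d+1)(2q+1)+(d-2)q.$$

*Then $N$-bit parity is computed by a layered network with $N-(d-2)q$ neurons in the first hidden layer, at most $2q+4$ neurons in the second, and one output neuron. If $N=N_0$, then $2q+2$ neurons suffice in the second layer.*

**Proof.** First let $N=N_0$. Take the first layer constructed above, which has $n=N-(d-2)q$ neurons. Put $J=q+1$ and

$$U_c=\pi+\sum_{b=0}^{q-1}\frac{1-F_{b,c}}2,\qquad c=0,1.\tag{14}$$

By Lemma 2, $0\le U_c\le J$ for both $c$. For $c=\gamma$ the sum in (14) counts the groups of odd parity if $\tau=1$, and the groups of even parity if $\tau=-1$. These two counts are congruent modulo 2 because $q$ is even. Therefore $U_\gamma$ is an integer and

$$U_\gamma\equiv t+|y|=|x|\pmod2.\tag{15}$$

The second layer and the output are given by the formulas

$$g_{0,j}=\theta(U_0-j-J\gamma),\qquad g_{1,j}=\theta\big(U_1-j-J(1-\gamma)\big),\qquad j=1,\dots,J,\tag{16}$$

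$$s_0=\theta\Big(\sum_{j=1}^J(-1)^{j-1}(g_{0,j}+g_{1,j})-1\Big).\tag{17}$$

The arguments in (16) are affine in the outputs of the first layer, so the network is layered. For $c\ne\gamma$ all $g_{c,j}$ vanish, since $U_c\le J$. For $c=\gamma$ we have $g_{c,j}=\theta(U_\gamma-j)$. By (2) and (15), the sum over $j$ in (17) equals $|x|\bmod2$, and so does $s_0$.

If $N>N_0$, let $t'$ be the sum of the additional inputs. Add the neurons $\theta(t'-j)$, $1\le j\le N-N_0$, to the first layer. By (2), $t'\bmod2$ is a linear function of their outputs. Add this function to both $U_0$ and $U_1$, and use (16)–(17) with $J=q+2$. The theorem is proved.

For $d=5$ and $q=4$ we obtain a network for 309-bit parity with layers of $297$, $10$ and $1$ neurons, 308 in all. In general the saving is linear in $N$.

**Corollary 4.** *For every $N$, parity is computed by a layered network with at most two hidden layers and fewer than $\frac{66}{67}N+10$ neurons.*

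**Proof.** For $N<333$ the classical perceptron is small enough. Otherwise take $d=6$, so that $N_0=134q+65$, and let $q$ be the largest even number with $N_0\le N$. Then $q\ge2$ and $q>(N-333)/134$. The size of the network is at most

$$N-2q+5<\frac{66}{67}N+\frac{333}{67}+5<\frac{66}{67}N+10.$$

The corollary is proved.

By (5) and [10], this bound can be lowered by a factor of at most $O(\log N)$.

One may also ask how narrow the first layer can be when the size of the second is ignored. The following hyperplanes are, up to notation, those of Soiffer et al. [9]. We observe that their cells determine the parity, so the best known bound for dissections also holds for first layers.

**Proposition 5.** *Parity is computed by a layered network with two hidden layers whose first layer has at most $4N/5+2$ neurons.*

**Proof.** Encode ten bits by signs $\xi_1,\dots,\xi_6,\eta_1,\dots,\eta_4$. Put $T=2(\xi_1+\dots+\xi_6)$ and

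$$A_1=\eta_1+3\eta_2-8\eta_3-\eta_4,\qquad A_2=-\eta_1+8\eta_2+3\eta_3-\eta_4,$$

$$A_3=4\eta_1-\eta_2+\eta_3-7\eta_4,\qquad A_4=7\eta_1+\eta_2+\eta_3+4\eta_4.$$

Take the eight neurons $\theta(\pm A_i-T)$. Up to a common sign, the vector $(A_1,A_2,A_3,A_4)$ has the following values.

| $\eta_1\eta_2\eta_3\eta_4=1$ | $\eta_1\eta_2\eta_3\eta_4=-1$ |
|---|---|
| $(-5,9,-3,13)$ | $(-3,11,11,5)$ |
| $(13,5,9,3)$ | $(11,3,-5,11)$ |
| $(-9,-5,13,3)$ | $(-11,-7,-1,11)$ |
| $(5,-13,-3,9)$ | $(7,-11,11,1)$ |

For $T=12,8,4,0,-4,-8,-12$ the number of firing neurons is respectively at most 1, exactly $2,3,4,5,6$, and at least 7. So the outputs determine $T$. They then determine the set $S=\{i:|A_i|>|T|\}$ and the signs of the $A_i$ with $i\in S$. By the table, the left column occurs exactly in the following cases:

- $|T|=12$ and $S\neq\emptyset$;
- $|T|=8$ and $S$ is $\{1,3\}$ or $\{2,4\}$;
- $|T|=4$ and either $S=\{1,2,3\}$, $A_1A_2>0$, or $S=\{1,2,4\}$, $A_1A_2<0$;
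- $T=0$ and $A_1A_2A_3A_4>0$.

Thus the eight outputs determine the parity of the ten bits. Use these neurons on $\lfloor N/10\rfloor$ disjoint blocks, and copy each remaining input by one neuron. Parity is a Boolean function of the resulting outputs, and its disjunctive normal form gives the next two layers. The proposition is proved.

## 3 Notes on minimum Gamba perceptrons

It is natural to try to remove the second hidden layer by arranging the moving neurons more carefully. We show that this saves at most one neuron when the vector $y$ is short.

**Definition 6.** *A network is $r$-almost symmetric if there is a set of $N-r$ inputs on which each neuron of the first hidden layer has equal weights. The common weight may depend on the neuron, and all other weights are arbitrary.*

Each such neuron again has an affine position, now real-valued. A perceptron needs one set of neurons for the steps $t-1\to t$ at which parity rises, and another for the steps at which it falls. The next lemma bounds the size of either set.

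For integer-valued positions the natural tool is the fact that parity is orthogonal to the square of every polynomial of degree less than half the dimension (see [6, 11]). The main work is to control the rounding. We use Markov's inequality [2]: a real polynomial $E$ of degree at most $g$ satisfies $\max_{[0,k]}|E'|\le(2g^2/k)\max_{[0,k]}|E|$.

**Lemma 7.** *Let $r\ge0$, let $k>3200r^{10}$ be even, and let $\varepsilon\in\{0,1\}$. Let $\ell_1,\dots,\ell_p$ be real affine functions on $B^r$. Suppose that for every $y\in B^r$ and every $t\in\{1,\dots,k\}$ with $t+|y|\equiv\varepsilon\pmod2$ there is an $i$ with $\lceil\ell_i(y)\rceil=t$. Then $2p\ge k+r-1$.*

**Proof.** For each $y$ choose one suitable index for each required $t$. These indices form a set $I_y$ of size $k/2$. Put $g=p-k/2\ge0$. Assume that $2p\le k+r-2$. Then $r\ge2$ and $g\le r/2$.

*Step 1: integer positions.* Write $\ell_i(y)=a_{i0}+\sum_ja_{ij}y_j$. Let $b_{ij}$ be an odd integer nearest to $a_{ij}$, and put

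$$\varphi_i(y)=\lceil a_{i0}\rceil+\sum_{j=1}^rb_{ij}y_j,\qquad \delta_i(y)=\lceil\ell_i(y)\rceil-\varphi_i(y).$$

Since $|b_{ij}-a_{ij}|\le1$, the integer $\delta_i(y)$ has absolute value less than $r+1$, and hence at most $r$.

Join $0$ to $y$ by a monotone path in $B^r$. Suppose that $i\in I_{y'}$ for every vertex $y'$ of the path. On a step in direction $j$, the increment of $\lceil\ell_i\rceil$ is odd and differs from $a_{ij}$ by less than 1. It therefore equals $b_{ij}$. Hence $\delta_i(y)=0$.

The path has at most $r$ vertices other than $y$, and each of them excludes $g$ indices. Consequently

$$\sum_{i\in I_y}|\delta_i(y)|\le r^2g\le r^3/2\qquad\text{for every }y.\tag{18}$$

*Step 2: an identity.* Put

$$P(z,y)=\prod_{i=1}^p\big(z-\varphi_i(y)\big),\qquad \omega(z)=\prod_{t=1}^k(z-t),\qquad S_y=\sum_{t=1}^k\frac{P(t,y)^2}{\omega'(t)}.$$

The total degree of $P^2$ is at most $k+r-2$. So each of its monomials either omits some $y_j$ or has degree at most $k-2$ in $z$. By Lagrange interpolation, $\sum_tt^a/\omega'(t)=0$ for $0\le a\le k-2$. It follows that

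$$\sum_{y\in B^r}(-1)^{|y|}S_y=0.\tag{19}$$

We shall show that all terms of (19) are nonzero and have the same sign.

Fix $y$. Write $\omega=RQ$, where $R$ and $Q$ are monic and the roots of $R$ are the $t$ with $t+|y|\equiv\varepsilon\pmod 2$. Then $P(z,y)=R(z)E(z)G(z)$, where

$$E(z)=\prod_{i\notin I_y}\big(z-\varphi_i(y)\big),\qquad G(z)=\prod_{i\in I_y}\Big(1+\frac{\delta_i(y)}{z-\lceil\ell_i(y)\rceil}\Big).$$

Put $\Delta=k/r^2$, so that $3200r^8<\Delta\le k/4$. Let $\Gamma$ be the positively oriented contour of complex points at distance $\Delta$ from $[0,k]$. By the residue theorem,

$$S_y=\frac1{2\pi \mathrm i}\oint_\Gamma E^2G^2\frac RQ\,dz.$$

We compare $S_y$ with

$$S_y^0=\frac1{2\pi \mathrm i}\oint_\Gamma E^2\frac RQ\,dz=\sum_{Q(t)=0}E(t)^2\frac{R(t)}{Q'(t)}.\tag{20}$$

At a root $t$ of $Q$ we have $R(t)/Q'(t)=R(t)^2/\omega'(t)$. This number has the sign $(-1)^{k-t}=(-1)^{|y|+\varepsilon+1}$. Thus there is no cancellation in (20).

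*Step 3: the size of $S_y^0$.* Let $M=\max_{[0,k]}|E|>0$. The degree of $E$ is $g\le r/2$, so repeated use of Markov's inequality gives

$$\max_{[0,k]}|E^{(h)}|\le M(2\Delta)^{-h},\qquad h\ge0.\tag{21}$$

In particular $|E|\ge M/2$ on some subinterval of $[0,k]$ of length $\Delta$. The middle half of this subinterval contains at least $\Delta/4-1\ge\Delta/5$ roots of $Q$.

Let $t$ be one of these roots. Of the numbers $t-1$ and $k-t$, one is even and one is odd. Write them as $2\alpha$ and $2\beta+1$, in the appropriate order. Then $\Delta/10\le\alpha,\beta\le k/2$. Put $w_a=\prod_{h=1}^a\frac{2h-1}{2h}$. Induction gives $w_a\ge1/(2\sqrt a)$ for $a\ge1$. The roots of $R$ and $Q$ alternate, so

$$\Big|\frac{R(t)}{Q'(t)}\Big|=w_\alpha(2\beta+1)w_\beta\ge\frac12\sqrt{\frac\beta\alpha}\ge\frac1{5r}.$$

Therefore

$$|S_y^0|\ge\frac\Delta5\cdot\frac{M^2}4\cdot\frac1{5r}=\frac{kM^2}{100r^3}.\tag{22}$$

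*Step 4: the error.* Let $z\in\Gamma$, and let $z_0$ be the point of $[0,k]$ nearest to $z$. Taylor's formula at $z_0$ and (21) give $|E(z)|\le M\exp(1/2)$, so $|E(z)|^2\le3M^2$. By (18),

$$|G(z)^2-1|\le\exp(r^3/\Delta)-1\le 2r^3/\Delta=2r^5/k.$$

To estimate $R/Q$, group the roots of $\omega$ into the pairs $(1,2),(3,4),\dots,(k-1,k)$. Each pair contains one root of $R$ and one of $Q$. Hence

$$\ln\Big|\frac{R(z)}{Q(z)}\Big|\le\sum_{Q(t)=0}\frac1{|z-t|}.$$

Here $|z-t|\ge\max(\Delta,|z_0-t|)$, and consecutive roots of $Q$ differ by 2. The roots on either side of $z_0$ therefore contribute at most

$$\frac1\Delta+\int_0^{k/2}\frac{dh}{\max(\Delta,2h)}=\frac1\Delta+\frac12+\ln r\le1+\ln r.$$

So $|R(z)/Q(z)|\le8r^2$. The length of $\Gamma$ divided by $2\pi$ is $k/\pi+\Delta<2k/3$. Combining these estimates, we obtain

$$|S_y-S_y^0|\le\frac{2k}3\cdot3M^2\cdot\frac{2r^5}k\cdot8r^2=32M^2r^7.\tag{23}$$

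Since $k>3200r^{10}$, the bound (23) is smaller than the bound (22). Thus $(-1)^{|y|}S_y$ is nonzero and has the sign $(-1)^{\varepsilon+1}$ for every $y$. This contradicts (19). The lemma is proved.

**Theorem 8.** *Let $N\ge4000(r+1)^{10}$.*

*(a) Every $r$-almost symmetric Gamba perceptron for $N$-bit parity has at least $2\lfloor N/2\rfloor$ hidden neurons. For even $N$ the minimum in this class is exactly $N$.*

*(b) The minimum number of hidden neurons in an $r$-almost symmetric generalized perceptron for $N$-bit parity is exactly $\lfloor N/2\rfloor$.*

**Proof.** Put $k=N-r$. If $k$ is odd, move one input out of the symmetric block, which increases $r$ by one. Now $k$ is even and $k>3200r^{10}$. Let $t$ be the sum of the block, and let $y\in B^r$ be the vector of the other inputs.

Lower the hidden thresholds slightly, so that no hyperplane passes through a vertex and no output changes. Then $s_i=\theta(a_it+\lambda_i(y))$ with $\lambda_i$ affine. If $s_i$ changes between $(t-1,y)$ and $(t,y)$, then $a_i\ne0$, and the affine function $\ell_i=-\lambda_i/a_i$ satisfies $\lceil\ell_i(y)\rceil=t$.

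(a) If $t+|y|$ is odd, the output rises on the step from $t-1$ to $t$. So some neuron with $v_ia_i>0$ changes on this step. Lemma 7 with $\varepsilon=1$ shows that there are at least $\lceil(N-1)/2\rceil=\lfloor N/2\rfloor$ neurons with $v_ia_i>0$. The steps on which the output falls give, with $\varepsilon=0$, the same bound for the neurons with $v_ia_i<0$. The perceptron obtained from (2) is symmetric and has $N$ hidden neurons.

(b) Parity and all hidden outputs are invariant under permutations of the block. Averaging the argument of (3) over these permutations preserves both of the inequalities $\ge0$ and $<0$. So we may assume that the output neuron has one weight $w$ on the whole block.

If $w\ge0$, some hidden neuron changes on every step where the output falls. If $w<0$, some hidden neuron changes on every step where it rises. In both cases Lemma 7 gives $m\ge\lfloor N/2\rfloor$. The bound is attained by the symmetric network of [4], which can be written as

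$$s_0=\theta\Big(|x|-2\sum_{j=1}^{\lfloor N/2\rfloor}\theta(|x|-2j)-1\Big).$$

The theorem is proved.

Let us compare Theorems 3 and 8 within one class. Take $q=2$ and $N=N_0=5\cdot2^d+2d+1$. The network of Theorem 3 is $r$-almost symmetric with $r=2d=2\log_2N-O(1)$. Its first layer has $N-r+4$ neurons, which dissect all edges of $B^N$, and its second layer has six. For all large $d$, Theorem 8 says that an $r$-almost symmetric perceptron needs at least $N-1$ hidden neurons. So in this class the difference between the minimum perceptron and the minimum dissection is unbounded. The comparison does not extend to the networks of Corollary 4, where $r$ is proportional to $N$.

These results suggest two problems.

1. Does Theorem 8 hold for $r$ up to a fixed fraction of $N$?
2. What is $\liminf L(N)/N$? By (5) and Corollary 4 it lies between $\liminf m_1(N)/N$ and $66/67$.

## 4 Conclusions

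The classical layered network for $N$-bit parity has $N+1$ threshold neurons. We have constructed layered networks with at most two hidden layers and fewer than $\frac{66}{67}N+10$ neurons, so the classical size can be reduced by a constant factor without connections that skip a layer. For $r$-almost symmetric networks with $N\ge4000(r+1)^{10}$, we have proved that the classical Gamba perceptron is minimum for even $N$ and within one neuron of the minimum for odd $N$, and that the generalized perceptron of [4] is minimum. Whether $m(N)=N$ for arbitrary weights is not decided here.
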